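# Certified global calibration of polyhedrally nonexpansive differential equations without parameter bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A fitted rate constant often ends on the boundary of its search box, and a local certificate says nothing about the parameters beyond it. Theorem 6.2 removes the box for autonomous semialgebraic ODE models whose flows, on a compact convex state set, are nonexpansive in a fixed polyhedral norm. The class includes closed nonlinear compartmental networks with monotone rational rate laws and the mass-action phosphorylation cycle. For each fixed model, a Lipschitz loss and observation times in $[\varepsilon,1/\varepsilon]$, the global infimum over an unbounded parameter set is enclosed and attained to within $O(\varepsilon)$ at a cost polynomial in $1/\varepsilon$. Log-rates of size $O(\log(1/\varepsilon))$ suffice. The proof rests on a regularity property that needs no algebraic assumption: if the norm has $M$ facets, the speed of a trajectory at time $t$ is at most $4M^2/t$ times its diameter. Its length is also at most its diameter times a constant depending only on $M$. For the semialgebraic models, backward Euler on a parameter-dependent mesh reaches accuracy $\varepsilon$ on the entire half-line in $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ steps, regardless of stiffness. The calibration exponent depends on the model and is not estimated. Parameter accuracy is not asserted.

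**Keywords.** ODE calibration, Global optimality certificate, Nonexpansive flow, Polyhedral norm, Stiff integration, Arctangent loss.

**2010 Mathematics Subject Classification.** 65L09, 65L70, 47H20, 90C26, 14P10.

## 1. INTRODUCTION

Kinetic parameters are usually fitted inside a box chosen by the analyst. Enlarging the box admits stiffer equations, and the usual solver error bounds deteriorate with stiffness. It is therefore unclear whether a finite computation can exclude a better fit among all admissible parameters.

Daci et al. [7] transfer a stationarity certificate from a discretized ODE to the continuous model at one parameter, given bounds on the solver errors. Their experiments show what this leaves open. Fitted rates follow the boundary when the box is widened, and a broader search changes the selected fit and its forecast.

The principal result here is Theorem 6.2. It treats every fixed autonomous semialgebraic model that is nonexpansive in a polyhedral norm on a compact convex state set. For a $1/c$-Lipschitz loss and observation times in $[\varepsilon,1/\varepsilon]$, a computation of cost polynomial in $1/\varepsilon$ returns a number $\widehat F$ and a parameter $\widehat\theta$ such that

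$$\widehat F-\frac{2\varepsilon}{c}\ \le\ \underbrace{\inf_{\theta\in\Theta}F(\theta)}_{\text{continuous model, no box}}\ \le\ F(\widehat\theta)\ \le\ \widehat F+\frac{2\varepsilon}{c}. \tag{1.1}$$

The underlying fact is a regularity theorem of independent interest. Every trajectory of a flow that is nonexpansive in a norm with $M$ facets satisfies

$$T\|\dot x(T)\|\le 4M^2\operatorname{diam}x([0,T]),\qquad \int_0^T\|\dot x(t)\|\,dt\le\Lambda_M\operatorname{diam}x([0,T]). \tag{1.2}$$

Neither constant involves the vector field. Rotations show that no such bounds hold for the Euclidean norm.

**Terminology and evidence.** A *global certificate* is an enclosure of the form (1.1). A bound is *rate-independent* if its constants depend on the model but not on the parameter, the initial state or the time horizon. All conclusions are proved, and no numerical experiment is used.

Polyhedral nonexpansiveness is a structural property of compartmental systems [12] and of many reaction networks [1, 2]. Infinite-rate limits and time-scale hierarchies are established tools of model reduction [11, 20]. Stiff error theory uses derivatives of the exact solution [10] or its initial speed [6, 13]. Recent residual-verified fitting checks local optimality but does not bound the effect of solver error on the estimate [18]. Table 1 compares the closest theorems. No earlier form of (1.2) for general polyhedral norms is known to the author.

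TABLE 1. Closest earlier results.

| Result | Assumptions and conclusion | Relation to the present result |
|---|---|---|
| Theorem 8.1 and Proposition 8.3 in [7] | Given solver error bounds, stationarity and objective values transfer | Theorem 5.1 supplies state-error bounds for all parameters. Theorem 6.2 is global. |
| Branch and bound [16] | Validated global fit on a given bounded box | No box is given here. |
| Regularizing effects [4, 5, 21] | Speed $O(1/t)$ for convex gradient flows, accretive operators homogeneous of degree other than one, or finite Markov chains | Theorem 3.1 assumes no gradient structure, homogeneity or linearity. |
| Polyhedral dynamics [9, 15] | Bounded orbits converge to periodic orbits of maps or to equilibria of flows | Theorems 3.1 and 3.3 bound speed and length. |
| Self-contracted curves [17, 19, 22] | Finite length if the distance to each later point is nonincreasing | Nonexpansive trajectories need not be self-contracted. Lemma 3.2 adapts the argument of [22]. |
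| Backward Euler [6, 13] | Error proportional to the initial speed | The bound in Theorem 5.1 is rate-independent. |

Section 2 defines the models and Section 3 proves (1.2). Sections 4 and 5 locate the time scales and construct the mesh. Section 6 gives the global certificate, and Section 7 gives examples and restrictions.

## 2. OBSERVATION MAPS AND NONEXPANSIVE MODELS

A norm on $\mathbb R^d$ is *polyhedral* if

$$\|u\|=\max_{1\le j\le M}\lambda_j(u) \tag{2.1}$$

for linear functionals $\lambda_1,\dots,\lambda_M$. The functional $\lambda_j$ is *active* at $u$ if $\lambda_j(u)=\|u\|$. Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior. Conserved quantities are eliminated beforehand, and the norm is scaled so that $\operatorname{diam}X\le1$. Let $\Theta\subset\mathbb R^p$ be nonempty. It need not be bounded, closed or convex.

**Definition 2.1 (Model class).** The model $\dot x=f(x,\theta)$ is *polyhedrally nonexpansive* if, for every $\theta\in\Theta$, the field $f(\cdot,\theta)$ is Lipschitz on $X$, its flow $S_t^\theta$ preserves $X$, and

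$$\|S_t^\theta z-S_t^\theta z'\|\le\|z-z'\|\qquad(z,z'\in X,\ t\ge0). \tag{2.2}$$

The Lipschitz constant of $f(\cdot,\theta)$ may be unbounded in $\theta$. The model is *semialgebraic* if $X$, $\Theta$ and the graph of $f$ are Boolean combinations of polynomial inequalities with rational coefficients, and the $\lambda_j$ have rational coefficients.

Polyhedral nonexpansiveness is assumed in Sections 2–6. For a fixed initial state $z$, the calibration objective is

$$F(\theta)=\sum_{i=1}^n a_i\,\rho\big(y_i-\ell_i(S_{t_i}^\theta z)\big),\qquad a_i>0,\quad\sum_i a_i=1. \tag{2.3}$$

The observation functionals $\ell_i$ are $1$-Lipschitz and $\rho$ is $1/c$-Lipschitz. This includes $\rho(r)=\arctan(|r|/c)$ and the inverse-power losses of [7].

The parameter is suppressed when it is fixed. Write $x(t)=S_tz$ and $v(t)=\|\dot x(t)\|$. The next two lemmas are classical.

**Lemma 2.2 (The backward Euler map).** *For $h>0$ and $z\in X$, exactly one point $J_hz\in X$ satisfies $J_hz=z+hf(J_hz)$. The map $J_h$ is nonexpansive, and $\|f(J_hz)\|\le1/h$. The speed $v$ is nonincreasing. For all $y\in X$,*

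$$\|J_hz-y\|\le\|z-y\|+h\|f(y)\|,\qquad \|S_hz-y\|\le\|z-y\|+h\|f(y)\|. \tag{2.4}$$

*Proof.* If $\lambda$ is active at $y-y'$, then $\lambda(S_ty-S_ty')\le\lambda(y-y')$. Differentiation at zero gives

$$\lambda\big(f(y)-f(y')\big)\le0. \tag{2.5}$$

Hence $\|y-y'\|\le\|y-y'-h(f(y)-f(y'))\|$. This proves uniqueness, nonexpansiveness and the first inequality in (2.4).

The vector $b(y)=z-y+hf(y)$ lies in the tangent cone of $X$ at $y$. By Brouwer's theorem, the Euclidean projection of $y+b(y)$ onto $X$ equals $y$ for some $y$. There $b(y)$ is both tangent and normal, so it vanishes. This proves existence, and $\operatorname{diam}X\le1$ bounds $f(J_hz)$.

Finally, $\|x(t+r)-x(t)\|$ is nonincreasing in $t$, so $v$ is nonincreasing. Thus $\|S_hy-y\|\le h\|f(y)\|$, and (2.2) gives the second inequality in (2.4). $\square$

**Lemma 2.3 (Kobayashi's estimate [13]).** *For positive steps $h_1,\dots,h_k$ with sum $t$,*

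$$\|J_{h_k}\cdots J_{h_1}z-S_tz\|\le\|f(z)\|\Big(\sum_i h_i^2\Big)^{1/2}. \tag{2.6}$$

*Proof.* Let $z_i$ be the iterates, with $z_0=z$, and put

$$A_i(s)=\|x(s)-z_i\|,\qquad B_i(s)=\Big[\Big(s-\sum_{j\le i}h_j\Big)^2+\sum_{j\le i}h_j^2\Big]^{1/2}.$$

Let $\lambda$ be active at $x(s)-z_i$. Where $A_i$ is differentiable, (2.5) gives

$$h_iA_i'=h_i\lambda(f(x(s)))\le\lambda(z_i-z_{i-1})\le A_{i-1}-A_i.$$

Direct calculation gives $h_iB_i'+B_i=(B_{i-1}^2+B_i^2)/(2B_i)\ge B_{i-1}$. By (2.4), the inequality $A_i(s)\le\|f(z)\|B_i(s)$ holds when $i=0$ or $s=0$. Induction on $i$, with the integrating factor $e^{s/h_i}$, extends it to all $i$ and $s$. Take $i=k$ and $s=t$. $\square$

## 3. SPEED AND LENGTH OF TRAJECTORIES

No semialgebraic assumption is used in this section.

**Theorem 3.1 (Universal speed bound).** *For every trajectory and every $T>0$,*

$$T\,v(T)\le4M^2\operatorname{diam}x([0,T]). \tag{3.1}$$

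*Proof.* Let $\Delta$ be the diameter, and assume $\Delta>0$. On the triangle $s,h\ge0$, $s+h\le T$, define

$$\omega(s,h)=\|x(s+h)-x(s)\|.$$

By (2.2), $\omega$ is nonincreasing in $s$.

Suppose $0<h<s$. Consider the $M+1$ chords $x(r+h)-x(r)$ with $r=s-ih/M$, $i=0,\dots,M$. Two of them have a common active functional $\lambda$. Let their starting times be $r$ and $r+u$, so that $h/M\le u\le h$. Exchanging their endpoints gives

$$\begin{aligned}\omega(r,h)+\omega(r+u,h)&=\lambda\big(x(r+u+h)-x(r)\big)+\lambda\big(x(r+h)-x(r+u)\big)\\&\le\omega(r,h+u)+\omega(r+u,h-u).\end{aligned}$$

Both starting times lie in $[s-h,s]$. Monotonicity therefore yields

$$2\omega(s,h)\le\omega(s-h,h+u)+\omega(s-h,h-u)\quad\text{for some }u\in[h/M,h]. \tag{3.2}$$

The two new points belong to the triangle.

Put $\kappa=1/(2M^2)$ and $\Phi(s,h)=h/(h+\kappa s)$. For $0<h<\kappa s$ and $u\in[h/M,h]$, this function satisfies the opposite strict inequality,

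$$2\Phi(s,h)>\Phi(s-h,h+u)+\Phi(s-h,h-u). \tag{3.3}$$

To verify it, let $B=h+\kappa(s-h)>u$. Written for $1-\Phi$, inequality (3.3) reads

$$\frac{s}{h+\kappa s}<\frac{(s-h)B}{B^2-u^2}.$$

Since $(s-h)(h+\kappa s)=sB-h^2$, this is equivalent to $h^2B<su^2$. The latter follows from $B<2\kappa s$ and $u^2\ge2\kappa h^2$.

Suppose $\omega-2\Delta\Phi$ is positive somewhere. It is continuous away from the origin, and $\omega$ tends to zero at the origin. Its positive maximum is therefore attained, at a point with $h>0$. At that point $h<\kappa s$, because otherwise $2\Delta\Phi\ge\Delta\ge\omega$. By (3.2) and (3.3), the maximum is strictly smaller than the mean of two other values, which is impossible.

Consequently $\omega(s,h)\le2\Delta\Phi(s,h)\le4M^2\Delta h/s$ for $s>0$. Set $s=T-h$ and let $h\downarrow0$. $\square$

Integrating (3.1) gives a length bound that is logarithmic in the stiffness. The next lemma is used to remove the logarithm. Its bounded list and weighted potential follow Zolotov's argument for self-contracted curves [22].

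**Lemma 3.2 (Sequences that almost recede from their past).** *Let $z_1,\dots,z_N$ have diameter at most $\Delta$. Suppose that numbers $e_j\ge0$ satisfy*

$$\|z_i-z_j\|\le\|z_i-z_k\|+e_j\qquad(i<j<k). \tag{3.4}$$

*Then, with $\mu=2^M$ and $A=8(8\mu)^\mu$,*

$$\sum_k\|z_{k+1}-z_k\|\le A\Big(\Delta+\sum_j e_j\Big). \tag{3.5}$$

*Proof.* Call an ordered triple $(y,y',y'')$ *aligned* if $\|y-y''\|=\|y-y'\|+\|y'-y''\|$. A subsequence $y_1,\dots,y_r$ with no aligned triple in increasing order has $r\le\mu$. Indeed, label each pair $i<j$ by a functional active at $y_j-y_i$. Let $L_j$ be the set of labels of pairs ending at $j$. For $j<k$, the label of $(j,k)$ belongs to $L_k$. It does not belong to $L_j$, because equal labels on $(i,j)$ and $(j,k)$ force alignment. The sets $L_j$ are therefore distinct.

Process the points in order while maintaining such a subsequence, initially $(z_1)$. Let $z$ be the next point. If no triple $(y_i,y_j,z)$ with $i<j$ is aligned, append $z$. Otherwise take the least such $j$ and replace $y_j,\dots,y_r$ by $z$. In both cases the new list has no aligned triple and ends with $z$.

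Define

$$\Psi=\sum_{j=2}^r\gamma_jG_j,\qquad G_j=\sum_{i<j}\big(\|y_i-y_j\|-\|y_i-y_{j-1}\|\big),\qquad\gamma_j=(8\mu)^{-j}.$$

Then $G_j\le\mu\|y_j-y_{j-1}\|$ and $\Psi\le\Delta$. Initially $\Psi=0$. Write $e(y_j)$ for the error attached to $y_j$, and let $D=\|z-y_r\|$ be the current step of the original sequence.

If $z$ is appended, (3.4) shows that $\Psi$ increases by at least $\gamma_{r+1}(D-\mu E)$, where $E=e(y_r)$.

If $z$ replaces $y_j,\dots,y_r$, put $R=\|z-y_j\|$ and $E=\sum_{k=j}^re(y_k)$. The aligned index contributes $R$ to the change in $G_j$. Each other index contributes at least $-E$. For $k>j$, (3.4) gives $\|y_j-y_k\|\le R+E$. Hence the deleted terms satisfy $G_k\le2\mu(R+E)$, and $D\le2R+E$. Since $\sum_{k>j}\gamma_k\le\gamma_j/(4\mu)$, the change in $\Psi$ is at least

$$\gamma_j\big[R-\mu E-\tfrac12(R+E)\big]\ge\gamma_j\big[\tfrac14D-(\mu+1)E\big].$$

In both cases the change is at least $\gamma_\mu D/4-E$. Each $e_j$ is charged at most twice: once when its successor is appended and once when its point is deleted. Summation proves (3.5). $\square$

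**Theorem 3.3 (Universal length bound).** *There is a constant $\Lambda_M$, depending only on $M$, such that every trajectory satisfies*

$$\int_0^Tv(t)\,dt\le\Lambda_M\operatorname{diam}x([0,T])\qquad(T>0). \tag{3.6}$$

*Proof.* Let $L<\infty$ be the length and $\Delta$ the diameter. For $j\ge0$ put $I_j=[2^{-j-1}T,2^{-j}T]$ and $\Delta_j=\operatorname{diam}x(I_j)$. Apply Theorem 3.1 on $I_{j+1}$. Because $v$ is nonincreasing, the length on $I_j$ is at most $8M^2\Delta_{j+1}$. Thus $L\le8M^2\sum_j\Delta_j$.

Choose an integer $K\ge2$, depending only on $M$, with $2^{2-K}A\le1/(32M^2K)$. In some residue class of $j$ modulo $K$, the $\Delta_j$ sum to at least $L/(8M^2K)$. Choose times $s_1>s_2>\cdots$, one in each interval of this class, and put $z_i=x(s_i)$. For $i\ge2$, choose $s_i$ so that $\|z_i-z_{i-1}\|$ is at least half the diameter of the corresponding arc. Then

$$\sum_{i\ge2}\|z_i-z_{i-1}\|\ge\frac{L}{16M^2K}-\frac\Delta2,\qquad s_{i+1}\le2^{1-K}s_i. \tag{3.7}$$

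For $i<j<k$, shift the pair of times $(s_k,s_i)$ forward by $s_j-s_k$. Nonexpansiveness gives $\|z_j-x(s_i+s_j-s_k)\|\le\|z_k-z_i\|$. Therefore

$$\|z_i-z_j\|\le\|z_i-z_k\|+s_jv(s_i)\le\|z_i-z_k\|+s_jv(s_{j-1}).$$

This is (3.4) with $e_1=0$ and $e_j=s_jv(s_{j-1})$. The intervals $[s_i/2,s_i]$ have disjoint interiors, and $s_iv(s_i)$ is at most twice the length on the corresponding interval. Hence $\sum_je_j\le2^{2-K}L$.

Apply Lemma 3.2 to finite initial parts of the sequence. Together with (3.7), it gives

$$\frac{L}{16M^2K}-\frac\Delta2\le A\Delta+\frac{L}{32M^2K}.$$

Take $\Lambda_M=32M^2K(A+1)$. $\square$

## 4. TIME SCALES OF SEMIALGEBRAIC MODELS

From here on the model is also semialgebraic, unless stated otherwise. The letter $C$ denotes rate-independent constants. Four standard facts are used [3, 8].

- **(S1)** A first-order formula in polynomial inequalities with rational coefficients has an equivalent quantifier-free formula of the same kind.
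- **(S2)** In a semialgebraic family of subsets of $\mathbb R$, the number of components is bounded. In a semialgebraic family of functions of one variable, each domain splits into boundedly many points and intervals of monotonicity.
- **(S3)** A real-valued semialgebraic function on $(0,1/2]$ is $O(\eta^{-\alpha})$ as $\eta\downarrow0$, for some $\alpha$.
- **(S4)** Fix the number of variables and a degree bound. Given $s$ integer polynomials with $b$-bit coefficients, one can compute all their realizable sign patterns, with one sample point for each, in time polynomial in $s$ and $b$. The coordinates of these points are roots of nonzero integer polynomials of bounded degree with $O(b+\log s)$-bit coefficients.

The activity of the model at time scale $h$ is measured by

$$w(\theta,h)=\max_{z\in X}\|J^\theta_{2h}z-J^\theta_hz\|. \tag{4.1}$$

Both $J$ and $w$ are semialgebraic by (S1). The flow itself generally is not.

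**Lemma 4.1 (Boundedly many time scales).** *There are integers $m,\alpha\ge1$, depending only on the model, with the following property. For every $\theta\in\Theta$ and $0<\eta\le1/2$ there are $\sigma_1,\dots,\sigma_m>0$ such that*

$$\{h>0:w(\theta,h)>\eta\}\subset\bigcup_{i=1}^m[\sigma_i,\eta^{-\alpha}\sigma_i]. \tag{4.2}$$

*Proof.* By (S2), the set on the left has a bounded number $m$ of components. Also by (S2), each curve $h\mapsto J_h^\theta z$ has total variation at most a constant $C_1$.

Fix an $\eta/4$-net of $X$ with $N_\eta$ points. If $w(\theta,h)>\eta$, nonexpansiveness gives a net point $z$ with $\|J_{2h}z-J_hz\|>\eta/2$. If $w(\theta,\cdot)>\eta$ throughout $[h,2^kh]$, summing over the dyadic steps gives $k\eta/2\le N_\eta C_1$.

The ratio of the endpoints of an interval on which $w(\theta,\cdot)>\eta$ is thus bounded independently of $\theta$. Let $R(\eta)$ be the supremum of these ratios and $1$. It is finite, nonincreasing and semialgebraic. By (S3), $R(\eta)\le\eta^{-\alpha}$ on $(0,1/2]$ for a sufficiently large $\alpha$. Take the $\sigma_i$ to be the left endpoints of the components, adding arbitrary values if there are fewer than $m$. $\square$

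Theorem 3.1 converts this information about $J$ into information about the flow.

**Lemma 4.2 (Quiet intervals).** *Let $l\ge1$ be an integer, $\eta=2^{-l}$ and $0\le s<t$. Suppose $w(\theta,h)\le\eta$ for every positive $h\in[\eta s,2t/\eta]$. Then every trajectory satisfies*

$$\|x(t)-x(s)\|\le Cl\eta,\qquad\|J_{t-s}x(s)-x(t)\|\le Cl\eta. \tag{4.3}$$

*Proof.* If $s>0$, put $h=\eta s$ and choose $H=2^kh\in[t/\eta,2t/\eta)$. If $s=0$, put $H=t/\eta$ and choose $h=2^{-k}H$ with $hv(0)\le\eta$. In both cases, (2.4) and Theorem 3.1 give

$$\|J_hx(s)-x(s)\|\le hv(s)\le4M^2\eta.$$

The numbers $w(\theta,2^jh)$, $0\le j<k$, are at most $2^{-l}$. For each integer $r>l$, Lemma 4.1 shows that at most $m(\alpha r+1)$ of them exceed $2^{-r}$. Therefore

$$\|J_Hx(s)-J_hx(s)\|\le\sum_{r>l}2^{1-r}m(\alpha r+1)\le Cl\eta.$$

The point $y=J_Hx(s)$ is consequently within $Cl\eta$ of $x(s)$, and $t\|f(y)\|\le t/H\le\eta$. By (2.4), both $x(t)$ and $J_{t-s}x(s)$ lie within $Cl\eta$ of $y$. $\square$

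## 5. RATE-INDEPENDENT SOLVER ERROR CONTROL

Fix an integer $l\ge1$ and put $\eta=2^{-l}$. Call $(\theta,\sigma)\in\Theta\times(0,\infty)^m$ *admissible* if (4.2) holds. Set $\sigma_0=1$ and $b=(\alpha+1)l+2$, and define

$$\mathcal G=\{2^j(1+r4^{-l}):-b\le j<b,\ 0\le r\le4^l\},\qquad \mathcal T(\sigma)=\{0\}\cup\bigcup_{i=0}^m\sigma_i\mathcal G, \tag{5.1}$$

where $j$ and $r$ are integers. The mesh $\mathcal T(\sigma)$ has at most $Cl4^l$ nodes. Let $x_{\mathcal T}(t)$ be the backward Euler value at the last node not exceeding $t$.

**Theorem 5.1 (Integration at all rates and all times).** *For every admissible $(\theta,\sigma)$ and every initial state $z\in X$,*

$$\sup_{t\ge0}\|S_t^\theta z-x_{\mathcal T}(t)\|\le Cl2^{-l}. \tag{5.2}$$

*Thus, for $0<\varepsilon\le1/2$, every parameter has a mesh with at most $C\varepsilon^{-2}\log^3(1/\varepsilon)$ steps and error at most $\varepsilon$ on $[0,\infty)$.*

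*Proof.* Let $W_i=[2^{-b}\sigma_i,2^b\sigma_i]$ for $0\le i\le m$. The nodes $2^j\sigma_i$, $|j|\le b$, cut the half-line into at most $Cl$ segments. Each segment either lies in an interval $[2^j\sigma_i,2^{j+1}\sigma_i]\subset W_i$ or has interior disjoint from all the $W_i$. There are at most $m+2$ segments of the second kind.

On a segment $[s,t]$ of the first kind, $t-s\le s$ and all steps are at most $4^{-l}s$. Start the scheme from the exact value $x(s)$. By Lemma 2.3 and Theorem 3.1, its error at every node of the segment is at most

$$v(s)\,(s\cdot4^{-l}s)^{1/2}\le4M^22^{-l}.$$

Between consecutive nodes the exact solution moves by at most $4M^24^{-l}$.

A bounded segment $[s,t]$ of the second kind is a single step. For each $i\ge1$, either $t\le2^{-b}\sigma_i$ or $s\ge2^b\sigma_i$. These alternatives imply $2t/\eta<\sigma_i$ or $\eta s>\eta^{-\alpha}\sigma_i$, respectively. Lemma 4.2 therefore applies. It bounds both the local error and the motion within the segment by $Cl2^{-l}$. The same lemma bounds the motion on the final unbounded segment.

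Backward Euler steps are nonexpansive, so the accumulated error is at most the sum of the local errors. This proves (5.2). For the step count, take the least $l$ with $Cl2^{-l}\le\varepsilon$. $\square$

**Example 5.2 (The mesh must depend on the parameter).** Let a unit mass $x$ drain into two sinks with fluxes $\theta x$ and $\theta x^2$. The first sink eventually receives $\int_0^1(1+x)^{-1}dx=\log2$. For any fixed first step, backward Euler sends it a mass tending to $1$ as $\theta\to\infty$. No single finite mesh is therefore accurate for all $\theta$.

## 6. GLOBAL CERTIFICATES WITHOUT A PARAMETER BOX

### 6.1. A finite list of representative parameters

The mesh has many nodes, but it is determined by only $m$ real numbers. All parameters and meshes can therefore be classified in the fixed dimension $p+m$. A *table* below is a finite rule that returns an approximate state $\widetilde x(t,z)$ after rounding $t$ and $z$ to finite grids.

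**Theorem 6.1 (Polynomial representation of all parameters).** *For each polyhedrally nonexpansive semialgebraic model there are an exponent $\beta$ and an algorithm with the following property. Given $0<\varepsilon\le1/2$, it uses $O(\varepsilon^{-\beta})$ bit operations and returns at most $\varepsilon^{-\beta}$ pairs $(\theta_\pi,\widetilde x_\pi)$, where $\theta_\pi\in\Theta$ and $\widetilde x_\pi$ is a table. For every $\theta\in\Theta$, some $\pi$ satisfies*

$$\|S_t^\theta z-\widetilde x_\pi(t,z)\|\le\varepsilon\qquad(z\in X,\ \varepsilon\le t\le1/\varepsilon). \tag{6.1}$$

*For each $\pi$, (6.1) holds with $\theta=\theta_\pi$. The coordinates of $\theta_\pi$ are algebraic numbers, and the nonzero ones have modulus in $[\varepsilon^\beta,\varepsilon^{-\beta}]$.*

*Proof.* Fix $l$ and put $\delta=16^{-l}$. Because $X$ is convex with nonempty interior, a dyadic grid gives a $\delta$-net $Z\subset X$ with $2^{O(l)}$ points and $O(l)$-bit coordinates. Regard the nodes $0$ and $\sigma_iu$, $u\in\mathcal G$, as labelled affine functions of $\sigma$. Consider these conditions on $(\theta,\sigma)\in\mathbb R^{p+m}$:

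1. the pair $(\theta,\sigma)$ is admissible;
2. one specified node is smaller than another;
3. $h>0$ and $\|J_h^\theta z-z'\|\le\delta$, where $z,z'\in Z$ and $h$ is the difference of two specified nodes.

Each condition is an instance of one of three fixed first-order formulas. Eliminate their quantifiers once, by (S1), and then substitute the rational data. After clearing denominators, this gives $2^{O(l)}$ polynomials of bounded degree in $p+m$ variables, with $O(l)$-bit coefficients.

By (S4), all sign patterns and sample points are found in time $2^{O(l)}$. Retain the patterns $\pi$ that satisfy condition 1, and let $\theta_\pi$ be the parameter part of the sample point. Cauchy's root bound places the moduli of its nonzero coordinates between $2^{-O(l)}$ and $2^{O(l)}$. By Lemma 4.1, every $\theta\in\Theta$ occurs in a retained pattern.

A pattern determines the order of the labelled nodes, including coincidences. For each step and each $z\in Z$, it also determines the first $z'\in Z$, in a fixed ordering, that satisfies condition 3. Such a point exists because $Z$ is a $\delta$-net. Round the initial state to $Z$ and follow these choices. The resulting sequence depends only on $\pi$ and the rounded initial state. For every $(\theta,\sigma)$ with pattern $\pi$, nonexpansiveness keeps it within $Cl4^l\delta$ of the backward Euler sequence.

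For $2^{-l}\le t\le2^l$, let $u$ be the largest element of $\mathcal G$ not exceeding $t$. The node $\sigma_0u=u$ is the same time for every $\sigma$. Define $\widetilde x_\pi(t,z)$ as the value of the rounded sequence at this node. Theorem 3.1 gives $\|x(t)-x(u)\|\le4M^24^{-l}$. By Theorem 5.1, the total error is at most $C'l2^{-l}$, with $C'\ge1$, for every parameter having pattern $\pi$.

Take the least $l\ge1$ with $C'l2^{-l}\le\varepsilon$. Then $l=O(\log(1/\varepsilon))$ and $[\varepsilon,1/\varepsilon]\subset[2^{-l},2^l]$. All assertions follow for a sufficiently large $\beta$. $\square$

### 6.2. The global certificate

**Algorithm 1** Global calibration over an unbounded parameter set.

**Require:** A fixed model, the data in (2.3), and $0<\varepsilon\le1/2$ with all $t_i\in[\varepsilon,1/\varepsilon]$.

1. Construct the list of Theorem 6.1.
2. For each $\pi$, compute a number $\widehat F_\pi$ within $\varepsilon/c$ of $\sum_ia_i\rho\big(y_i-\ell_i(\widetilde x_\pi(t_i,z))\big)$.
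3. **Return** $\widehat F=\min_\pi\widehat F_\pi$ and the corresponding parameter $\widehat\theta$.

**Theorem 6.2 (Certified global calibration).** *Fix a polyhedrally nonexpansive semialgebraic model and an objective (2.3). Let $0<\varepsilon\le1/2$, and suppose that all observation times lie in $[\varepsilon,1/\varepsilon]$.*

*(a) Algorithm 1 returns $\widehat F$ and $\widehat\theta$ satisfying (1.1). It uses $O(\varepsilon^{-\beta})$ bit operations for a data-independent list, followed by at most $n\varepsilon^{-\beta}$ table queries and loss evaluations.*

*(b) If $\Theta\subset(0,\infty)^p$, let $\Theta_R=\{\theta\in\Theta:\max_j|\log\theta_j|\le R\}$. For every $R\ge\beta\log(1/\varepsilon)$,*

$$0\le\inf_{\Theta_R}F-\inf_\Theta F\le\frac2c\,e^{-R/\beta}. \tag{6.2}$$

*Proof.* If $\theta$ and $\pi$ satisfy (6.1), the Lipschitz assumptions give $|F(\theta)-\widehat F_\pi|\le2\varepsilon/c$. Every $\theta$ has such a $\pi$, which proves the lower bound in (1.1). The choice $\theta=\theta_\pi$ for the selected pattern proves the upper bound. The cost follows from Theorem 6.1.

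For (b), apply Theorem 6.1 with accuracy $e^{-R/\beta}\le\varepsilon$. Every representative lies in $\Theta_R$. Each $\theta\in\Theta$ has a representative whose states differ from its own by at most $2e^{-R/\beta}$ at all observation times. $\square$

For fixed positive observation times, the time restriction holds for all sufficiently small $\varepsilon$. The infimum need not be attained, and the parameters need not be identifiable. The exponential order in (6.2) cannot be improved. For $\dot x=-\theta x$, $x(0)=1$, the single observation $x(1)=1$ and the arctangent loss, the gap is asymptotic to $e^{-R}/c$.

### 6.3. Conditional statistical interpretation

The length bound gives a global fit a predictive meaning, without compactness of $\Theta$.

**Corollary 6.3 (Excess prediction loss).** *Let the model be polyhedrally nonexpansive, but not necessarily semialgebraic. Let $(t_i,y_i)$ be independent copies of $(t,y)$, with $t\ge0$. Take $a_i=1/n$, $\ell_i=\ell$ and a bounded loss. Put $\mathcal R(\theta)=E\rho(y-\ell(S_t^\theta z))$. A measurable fit with $F(\widehat\theta)\le\inf_\Theta F+\varepsilon$ satisfies*

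$$E\,\mathcal R(\widehat\theta)-\inf_\Theta\mathcal R\le\varepsilon+\frac{4\Lambda_M}{c\sqrt n}. \tag{6.3}$$

*Proof.* The left side is at most $\varepsilon+E\sup_\theta(\mathcal R-F)$. Put $g_\theta(s)=\ell(S_s^\theta z)$, and let $\xi_i$ be independent uniform signs. Symmetrization and the contraction principle [14] bound this expectation by $(2/(cn))\,E\sup_\theta\sum_i\xi_ig_\theta(t_i)$. Now

$$\sum_i\xi_ig_\theta(t_i)=\ell(z)\sum_i\xi_i+\int_0^\infty g_\theta'(s)\sum_{i:t_i>s}\xi_i\,ds.$$

The first term has mean zero. Theorem 3.3 gives $\int|g_\theta'|\le\Lambda_M$. Doob's inequality bounds the expected maximum modulus of the inner sum by $2\sqrt n$. $\square$

## 7. EXAMPLES AND SCOPE OF THE RESULTS

**Example 7.1 (Nonlinear compartmental networks).** On the simplex of unit total mass, let

$$\dot x_i=\sum_{j\ne i}\big[\varphi_{ji}(x_j,x_i;\theta)-\varphi_{ij}(x_i,x_j;\theta)\big]. \tag{7.1}$$

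Each flux is nonnegative, continuously differentiable in the state, and zero when its donor is empty. It is nondecreasing in the donor and nonincreasing in the recipient. The Jacobian has nonnegative off-diagonal entries and zero column sums, so the flow is nonexpansive in the $\ell^1$ norm [12].

The model is semialgebraic for fluxes such as $kx_i^r$, $Vx_i^r/(K^r+x_i^r)$ and $kx_i(1-x_j)$, with fixed positive integers $r$. All constants $k,V,K$ may range over $(0,\infty)$. This covers Michaelis–Menten and Hill kinetics on any graph. In monomer units it also covers a single-isoform cycle of dimerization, nuclear import and export under constant stimulus.

**Example 7.2 (Mass-action phosphorylation cycle).** Consider

$$S+E\rightleftharpoons C\to P+E,\qquad P+E'\rightleftharpoons C'\to S+E',$$

with fixed positive rational totals and six unknown positive rate constants. In the four reaction extents $u$, the equations are cooperative and invariant under addition of a common constant [2]. Order preservation then makes the flow nonexpansive for $\max_ju_j-\min_ju_j$. On the three-dimensional stoichiometric class this is a polyhedral norm with $M=12$. All the preceding theorems apply.

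**Example 7.3 (Failure for the Euclidean norm).** On the unit disc, $S_t^\theta z=e^{\mathrm i\theta t}z$ is a Euclidean isometry generated by a polynomial vector field. Both inequalities in (1.2) fail. For $z=1$ and $\theta\in2\pi\mathbb N$, the trajectories are orthonormal in $L^2[1,2]$. Their uniform distances on $[1,2]$ are thus at least $\sqrt2$, and no finite list satisfies (6.1). Polyhedrality cannot simply be dropped.

TABLE 2. Map of the results. Every row assumes an autonomous polyhedrally nonexpansive flow on a compact convex set.

| Result | Further assumptions | Conclusion |
|---|---|---|
| Theorems 3.1 and 3.3 | None | Speed and length bounds depending only on $M$ |
| Theorem 5.1 | Fixed semialgebraic model; exact implicit steps | Rate-independent step count on $[0,\infty)$ |
| Theorems 6.1 and 6.2 | Fixed semialgebraic model; times in $[\varepsilon,1/\varepsilon]$; Lipschitz loss and observations for Theorem 6.2 | Polynomial-cost global certificate; logarithmic log-rate box |
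| Corollary 6.3 | Independent, identically distributed observations; bounded Lipschitz loss | Excess loss at a new observation from the same law |

## 8. DISCUSSION

Two separate finiteness properties produce the certificate. The norm has finitely many facets, which limits how fast a trajectory can move relative to the elapsed time. The model has bounded algebraic complexity, which limits the number of time scales on which it can move. The first property controls the solver near each scale. The second lets the solver cross each remaining interval in one step.

Theorem 6.2(b) gives a rigorous form of box widening. A fitted rate may follow the boundary indefinitely, but the objective improvement still available decreases geometrically with the log-width of the box. The argument compares objective values, so the cusp of the loss and the errors in parameter sensitivities play no role.

The exponent $\beta$ comes from quantifier elimination and may be very large. The constant $\Lambda_M$ obtained above is doubly exponential in $M$. Algorithm 1 therefore establishes a complexity bound for each fixed model and is not proposed as practical software. The full STAT5 system in [7] has a time-dependent stimulus and heterodimer formation, and it is not covered. Corollary 6.3 does not concern extrapolation beyond the sampled time distribution.

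## 9. CONCLUSION

Nonexpansiveness in a polyhedral norm forces bounds on the speed and length of every trajectory, with constants independent of the vector field. For a fixed autonomous semialgebraic model on a compact convex state set, the speed bound yields a solver error estimate valid at all rates and all times. The global calibration optimum for a Lipschitz loss can then be certified without parameter bounds, at a cost polynomial in the inverse accuracy.
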